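# The Optimal Error Exponent for Topology Discovery in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a sparse random graph $G(n,c/n)$, $c>1$, from the hop distances among about $n^{\alpha}$ randomly chosen nodes. All other nodes are hidden and unlabeled. For every $\alpha\in(1/2,1)$, we show that the smallest achievable edit distance is $n^{\psi(\alpha)+o(1)}$, where $\psi$ is an explicit piecewise linear function determined by $c$ and its branching process dual. In particular, subpolynomial error has a sharp threshold $\alpha_c$, which lies strictly between $1/2$ and $1$ and depends on the average degree. The exponent can be approached in polynomial time, by locating hidden landmarks and gluing together the paths between them. The matching lower bound holds for all estimators, even when every pair of observed nodes reports the lengths of any fixed number of its shortest paths.

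## 1 Introduction

Many networks can be observed only through a small fraction of their nodes. Let $G$ be an unknown graph and let $P$ be a set of observed nodes, called participants. Their measurements often yield an additive distance. For example, if the links have independent delays of unit variance, the variance of an end-to-end delay is the number of hops on the route. A basic structure learning problem is to recover $G$, including its hidden nodes, from the distances within $P$.

For trees, this problem is solved by quartet tests and their relatives (Buneman, 1971; Erdős et al., 1999; Choi et al., 2011). Anandkumar and Valluvan (2013) extend these methods to latent graphical models whose girth is large compared with the depth of the hidden nodes. Reconstruction from distance queries (Kannan et al., 2015; Buraczewski and Gawrychowski, 2026) allows arbitrary cycles, but there every node is labeled and can be queried.

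The closest work is that of Anandkumar, Hassidim and Kelner (2013), who introduce the problem for $G(n,c/n)$. They ask how few participants suffice, and how much error is unavoidable for a given number of participants. They obtain sublinear edit distance with roughly $n^{5/6}$ participants, and consistency with roughly $n^{11/12}$ if second shortest paths are also measured. They show that reconstruction is impossible with fewer than roughly $\sqrt n$. These results leave the optimal error undetermined above $\sqrt n$.

In this paper, we determine the optimal error exponent when the links have unit length. Let $c_*<1$ solve $c_*e^{-c_*}=ce^{-c}$. With about $n^\alpha$ participants, $1/2<\alpha<1$, the optimal edit distance is $n^{\psi(\alpha)+o(1)}$, where

$$\psi(\alpha)=\max\Big\{0,\;1-(2\alpha-1)\frac{\log(1/c_*)}{\log c}\Big\}. \tag{1.1}$$

We highlight three aspects of this result. First, polynomially many errors are unavoidable until $\alpha$ reaches

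$$\alpha_c=\frac12+\frac{\log c}{2\log(1/c_*)}.$$

This threshold is about $0.93$ for $c=1.5$, $0.88$ for $c=2$ and $0.65$ for $c=10$. Second, error $n^{\psi(\alpha)+\varepsilon}$ is attained in polynomial time for each $\varepsilon>0$. Third, measuring second shortest paths, or any fixed number of shortest paths, does not improve the exponent.

Anandkumar et al. (2013) allow unequal lengths, but assume that edge lengths remain bounded after hidden nodes of degree two are contracted. With unit links, contracted edges can have length of order $\log n$. Thus the two sets of hypotheses are not nested, and a value $\alpha_c>11/12$ does not contradict their theorem.

### 1.1 Paper Organization

Section 2 defines the model and states the properties of random graphs that we need. Section 3 presents the estimator and its error bound. Section 4 gives the matching lower bound, and Section 5 concludes. The appendices contain all proofs.

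## 2 Preliminaries and Notations

Fix $c>1$ and $\alpha\in(1/2,1)$. Let $G\sim G(n,p)$ with $p=c/n$, and let each vertex belong to $P$ independently with probability $\rho=n^{\alpha-1}$. An estimator knows $n,c,\alpha$ and the graph distances $d(a,a')$ for $a,a'\in P$. "With high probability" (w.h.p.) means with probability tending to one.

A hidden leaf has no effect on the data, so we remove such leaves from the target.

**Definition 2.1** (Pruned Graph and Edit Distance). The graph $G^\circ$ is obtained from the largest component of $G$ by repeatedly deleting hidden vertices of degree at most one. The edit distance $\Delta(F,G^\circ)$ is the least number of edge insertions and deletions that make $F$ isomorphic to $G^\circ$ with participant labels preserved. Isolated vertices may be added or removed freely.

Every cycle of the largest component lies in $G^\circ$, and so does every path whose ends lie in $G^\circ$. Contracting the hidden vertices of degree two in $G^\circ$ gives the minimal representation of Anandkumar et al. (2013). We keep these vertices, which amounts to recording the lengths of the contracted edges.

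Write $B(v,j)$ for the ball of radius $j$, viewed as an induced subgraph. Let $T_v$ be the breadth-first tree rooted at $v$, with ties broken by vertex number. A *branch* of $T_v$ is the subtree of a child of $v$. The cycle rank of a connected graph $H$ is $|E(H)|-|V(H)|+1$.

We use the following standard facts (Athreya and Ney, 1972; Janson et al., 2000).

- A Poisson($c$) branching process dies out with probability $c_*/c$. Conditioned on dying out, it is a Poisson($c_*$) process. On survival, the size of generation $j$ divided by $c^j$ has a positive limit almost surely.
- W.h.p. the largest component of $G$ has $(1-c_*/c+o(1))n$ vertices, and all others have $O(\log n)$.
- W.h.p. all finite distances in $G$ are $O(\log n)$ (Riordan and Wormald, 2010, Theorem 1.1).

Also $cc_*<1$, because $xe^{-x}$ increases on $(0,1)$ and $c-1/c>2\log c$. Hence $\alpha_c<1$.

Fix a constant $0<\delta\le10^{-4}\min\{1-\alpha,2\alpha-1\}$ and set

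$$
\begin{gathered}
L=\log_c n,\quad \sigma=(2\alpha-1)L,\quad b=\lfloor(1-\alpha)L\rfloor,\quad s=\lceil\delta L\rceil,\quad r=b+s,\\
\tau=36s,\quad \Lambda=L-100s,\quad \ell_0=\lfloor\sigma\rfloor-110s,\\
K=\lceil2/\delta\rceil,\quad z=K^2+2K,\quad k=200Kz^2 .
\end{gathered}
$$

Here $b$ is the typical distance to the nearest participant, $s$ is a small margin, and $K,z,k$ are constants. For large $n$,

$$b>9s,\qquad 2b+14s\le\Lambda,\qquad 2r+\ell_0<\Lambda,\qquad L\le Ks/2 .$$

Note that $n^{\psi(\alpha)}=\max\{1,nc_*^{\sigma}\}$.

### 2.1 Thin Paths

The exponent (1.1) has a simple heuristic explanation. There are about $nc_*^{\ell}$ paths of length $\ell$ from which only small trees branch off. Such paths also govern the diameter (Riordan and Wormald, 2010). Each is crossed by about $\rho^2c^{L-\ell}=c^{\sigma-\ell}$ geodesics between participants, so those longer than $\sigma$ are typically unseen. The next definition makes this notion precise.

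**Definition 2.2** (Barren Vertices and Thin Paths). A vertex is *fertile* in a graph if its ball of radius $\lfloor s/4\rfloor$ has at least $\log^7n$ vertices. A vertex $v$ of a subgraph $H\subset G$ is *barren in $H$* if it is not fertile after the other vertices of $H$ are deleted from $G$. A path is *thin* if its length is at most $L$ and all but at most $3000s$ of its vertices are barren in it.

A vertex barren in $H$ is barren in every larger subgraph. The following three lemmas are proved in Appendix A.

**Lemma 2.3** (Growth). For every constant $A$, the following hold with probability $1-O(n^{-A})$.

1. All degrees are at most $\log n$, and $|B(v,j)|\le c^j\log^5n$ for all $v$ and $j\le L$.
2. Every branch of any $T_v$ that has at least $\log^4n$ vertices at one depth $j\le s/2$ has at least $\log n$ participants at depth $r$.
3. Every fertile vertex is within distance $r$ of a participant and within distance $L+s$ of every other fertile vertex.

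The same holds if a fixed set of $O(\log n)$ vertices is removed, or if $p$ is replaced by $p_1=(c-\log^{-3}n)/n$.

**Lemma 2.4** (Barren Vertices). Let $H$ be a fixed graph on $O(\log n)$ of the vertices, and let $S\subset V(H)$. Given $H\subset G$, the probability that all of $S$ is barren in $H$ is at most $(c_*/c+o(1))^{|S|}$. The same holds with $p_1$ in place of $p$.

**Lemma 2.5** (Sparsity). W.h.p. the following holds for every connected union $H\subset G$ of at most $2k^2$ paths of length at most $L$. If $H$ has cycle rank $t$ and contains at least $q$ participants, where $0\le q\le 2k$, then

$$|E(H)|\ge qb+t(L-s)-3L/2. \tag{2.1}$$

## 3 Method of Graph Estimation

The estimator first represents hidden vertices by sets of participants. It then estimates the distances between these vertices and fills in the paths that join them.

### 3.1 Graph Estimation Algorithm

**Definition 3.1** (Stars, Probes and Scores). A *star* is a pair $(A,B)$ of disjoint sets of $k$ participants, with all distances between the sets equal to $2r$ and all distances within either set less than $2r$. It has *sides* $A,B$ and radius $r$. A *probe* is a star or a participant $a$. In the latter case, its only side is $\{a\}$ and its radius is $0$. The *score* of two probes is

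$$D(\lambda,\lambda')=\max_{X,X'}\ \operatorname*{median}_{(a,a')\in X\times X'}d(a,a')-\operatorname{rad}(\lambda)-\operatorname{rad}(\lambda'),$$

where $X$ and $X'$ range over the sides of $\lambda$ and $\lambda'$, and we take the lower median.

---

**Algorithm 1** Landmark Gluing

**Input:** The distances between participants. Retain the largest class of participants at finite mutual distance.

1. **Landmarks.** Scan all probes, participants first. Select a probe if its score with every previously selected probe is at least $1$. Then simultaneously discard every selected star that has score at most $\tau$ with more than $c^{73s}$ selected stars. The remaining selected probes are the *landmarks*.

2. **Links.** Two distinct landmarks $\lambda,\lambda'$ with $D(\lambda,\lambda')\le\ell_0$ form a *link*, unless some landmark $\mu$ satisfies both
$$\max\{D(\lambda,\mu),D(\mu,\lambda')\}<D(\lambda,\lambda')-2\tau,\qquad D(\lambda,\mu)+D(\mu,\lambda')\le D(\lambda,\lambda')+3\tau. \tag{3.1}$$
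For each link, create a new path of length $D(\lambda,\lambda')$ with ends tagged $\lambda$ and $\lambda'$.

3. **Gluing.** For every two links, test whether the six scores among their landmarks are at most $\ell_0$ and are the distances among four vertices, not necessarily distinct, of a tree with unit edges. The subtree spanned by these four vertices is then unique. If the test succeeds, identify the points of the two paths that coincide in this subtree.

**Output:** The quotient graph $\widehat G$, with loops removed and parallel edges merged. A class receives the label $a\in P$ if it is the only class tagged $a$ and has no other participant tag. Unassigned participants are added as isolated vertices.

---

Step 2 adapts the triangle test of relative neighborhood graphs (Toussaint, 1980), which Margolin et al. (2006) and Lu and Liu (2015) use for graphical models. We add the second condition in (3.1) so that a much longer detour cannot remove a link. Step 3 is a quartet test. Using large tuples to certify a common hidden cause, as in Step 1, has a precedent in dictionary learning (Arora et al., 2014).

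### 3.2 Graph Estimation Accuracy

A *center* of a star $(A,B)$ is a vertex $v$ with distinct neighbors $v_A,v_B$ such that, for each side $X$, all but at most $32z$ members $a\in X$ satisfy $d(a,v)=r$ and $d(a,v_X)=r-1$.

A *genuine position* of a probe is the participant itself or a center of the star. A *spurious position* of a star is a vertex $w$ such that $B(w,16s)$ contains a cycle and $A\cup B\subset B(w,b+7s)$.

The next three lemmas hold whenever the conclusions of Lemmas 2.3 and 2.5 hold and the retained participants are those of the largest component. This happens w.h.p. The proofs are deferred to Appendix B.

**Lemma 3.2.** Every star has a position.

**Lemma 3.3** (Scores Estimate Distances). Let $u,v$ be any positions of probes $\lambda,\lambda'$, and write $D=D(\lambda,\lambda')$.

1. We have $D\le d(u,v)+\tau$. If $D\le\ell_0$, then also $d(u,v)\le D+\tau$.
2. If both positions are genuine, then $D\le d(u,v)$. Suppose in addition that $d(u,v)\le\ell_0$, and let $\Pi$ be any path from $u$ to $v$. Then either $D$ equals the length of $\Pi$, or adding at most three paths of total length at most $d(u,v)+8s$ to $\Pi$ gives a connected subgraph with a cycle.

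From now on, fix one position for each probe.

**Lemma 3.4** (Landmarks Miss Only Thin Paths). Each vertex is the position of at most $c^{73s}+1$ landmarks. A path of length at most $L$ in the largest component is thin if no landmark position lies on it more than $4\tau$ steps from both ends.

These lemmas lead to the upper bound, which is proved in Appendix C.

**Theorem 3.5** (Upper Bound). For every $\varepsilon>0$, there is a $\delta>0$ such that Algorithm 1 runs in polynomial time and, w.h.p.,

$$\Delta(\widehat G,G^\circ)\le n^{\psi(\alpha)+\varepsilon}.$$

**Remark 3.6.** Polynomially many scores can be wrong, because many pairs of landmarks are joined by several routes of similar length. Step 2 confines the algorithm to thin paths. The expected number of thin paths of length $\ell$ with a competing route of similar length is about $(cc_*)^\ell$, up to a small power of $n$. Since $cc_*<1$, wrong scores do not affect the exponent.

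## 4 A Matching Lower Bound

For the lower bound, we give the estimator more information. Fix an integer $J\ge1$. For each pair of participants, the estimator sees the lengths of the $J$ shortest simple paths between them, or of all such paths if there are fewer than $J$.

**Theorem 4.1** (Lower Bound). Let $1/2<\alpha<\alpha_c$. For every $J\ge1$, every $\varepsilon>0$ and every estimator $F$, possibly randomized, w.h.p.

$$\Delta(F,G^\circ)\ge n^{\psi(\alpha)-\varepsilon}.$$

**Remark 4.2.** The proof is given in Appendix D. It is not enough to show that many paths are unseen, since the edit distance minimizes over all relabelings of the hidden vertices. We use an encoding argument. Attaching a path at both ends costs $2\log_2 n$ bits. An accurate estimate would let us name the path with $\log_2 n$ bits, and then locate each end relative to a nearby participant with about $(1-\alpha)\log_2n$ bits. For $\alpha>1/2$, this description is too short.

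## 5 Conclusion

Theorems 3.5 and 4.1 identify the optimal error exponent for every $c>1$ and $\alpha\in(1/2,1)$. The exponent is set by long unbranched paths, and it vanishes exactly when $\alpha\ge\alpha_c$. In that range, our result gives error $n^{\varepsilon}$ for every $\varepsilon>0$, and we do not claim exact recovery. The subpolynomial factors, unequal link lengths, and running times with a small exponent remain to be studied.

## A Proofs of Lemmas 2.3, 2.4 and 2.5

*Proof of Lemma 2.3.* The degree bound follows from the binomial tail. Expose $T_v$ one level at a time. If a level has $Z$ vertices, the next is dominated by $\mathrm{Bin}(nZ,p)$. By the Chernoff bound, it has at most $c(1+1/\log n)\max\{Z,\log^4n\}$ vertices, except with probability $e^{-\Omega(\log^2n)}$. Iterating over $O(\log n)$ levels gives part 1.

Suppose a branch has $Z\ge\log^4n$ vertices at depth $i\le2L/3$, and at most $n^{0.7}$ vertices have been reached. Each unreached vertex is adjacent to one of these $Z$ vertices, and to no vertex of depth $i$ outside the branch, independently with probability $(1-O(n^{-0.3}))Zp$. So the branch has at least $c(1-2/\log n)Z$ vertices at depth $i+1$, except with probability $e^{-\Omega(\log^2n)}$. Starting from depth $j$, it therefore has at least $c^{i-j}\log^3n$ vertices at every depth $j\le i\le2L/3$. Since $\rho c^{r-s/2}\ge c^{s/2-1}$, another Chernoff bound gives part 2.

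By the degree bound, a fertile vertex has a branch as in part 2 with $j\le s/4$. It is thus within distance $r$ of a participant. Its sphere of radius $i=\lceil L/2\rceil+\lfloor s/4\rfloor$ has at least $\sqrt n\log^3n$ vertices. Now explore the balls of radius $i$ about two given vertices. If they are disjoint, no pair between their outer spheres has been examined. If both spheres are this large, an edge joins them except with probability $e^{-\Omega(\log^6n)}$. As $2i+1\le L+s$, part 3 follows.

All union bounds are over polynomially many events. The two variants change the means by a factor $1-O(\log^{-3}n)$, which the estimates absorb. □

*Proof of Lemma 2.4.* Explore breadth-first from the vertices of $S$ in turn, entering only vertices outside $H$ that have not been reached before. Stop an exploration at depth $\lfloor s/4\rfloor$, or declare success when it has $\lceil\log^7n\rceil$ vertices. Only polylogarithmically many vertices are ever reached. Given the past, each exploration can therefore be coupled with a Poisson($c$) branching process with error $o(1)$. Since $c^{s/4}/\log^7n\to\infty$, it succeeds with probability at least $1-c_*/c-o(1)$. A vertex whose exploration succeeds is not barren. □

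*Proof of Lemma 2.5.* Consider a connected union of a bounded number of paths of length $O(L)$, with cycle rank $t$. It has $O(1)$ leaves, so it is a subdivision of a multigraph with $O(1+t)$ edges. Hence there are $L^{O(1+t)}$ such shapes, even with a bounded number of marked vertices and marked paths.

For a shape with $e$ edges and $q$ marked vertices, the expected number of copies whose marks are participants is at most $n^{1-t}c^e\rho^q$. If (2.1) fails, this is at most $n^{-1/2}c^{-ts}$, because $\rho\le c^{-b}$. Finally, $\sum_{t\ge0}L^{O(1+t)}n^{-1/2}c^{-ts}=o(1)$. □

## B Proofs of Lemmas 3.2, 3.3 and 3.4

### B.1 Geodesics to Participants

If $K+1$ participants were within distance $b-s$ of a vertex $w$, their paths in $T_w$ would violate (2.1), since $(K+1)s>3L/2$. Thus

$$|P\cap B(w,b-s)|\le K\quad\text{for all }w. \tag{B.1}$$

Let $(R,h)$ be either $(r,2s)$ or $(b+7s,8s)$. In both cases, $R-h=b-s>h$.

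**Lemma B.1.** For any vertices $w,x$, all but at most $z$ participants $a$ with $d(w,a)\le R$ and $d(x,a)\le\Lambda$ satisfy

$$d(w,a)>b-s\qquad\text{and}\qquad d(x,a)=d(x,y)+d(y,a),$$

where $y$ is the ancestor of $a$ at depth $h$ in $T_w$.

*Proof.* Suppose more than $z$ participants fail. By (B.1), at most $K$ have $d(w,a)\le b-s$, and at most $K$ share any given ancestor at depth $h$. We can thus choose $K$ failing participants of depth more than $b-s$ whose ancestors at depth $h$ are distinct, none of these being $x$ or an ancestor of $x$. Let $T$ be the union of their paths in $T_w$. Form $H$ by adding a geodesic from $x$ to each of them, and let $t$ be the cycle rank of $H$.

The geodesic to $a$ avoids $y$. It therefore enters the part of $T$ strictly below $y$ through an edge outside $T$. Contract $T$ to a single vertex. This preserves the cycle rank and creates a vertex of degree at least $K$. Every other vertex, except possibly $x$, has degree at least two. Hence $2(t-1)\ge K-3$.

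Each geodesic after the first has both ends in the graph already built, so it raises the cycle rank if it adds an edge. Thus $|E(H)|\le KR+(t+1)\Lambda$. Now (2.1) gives

$$99st\le7Ks+5L/2\le8.25Ks,$$

which contradicts $t\ge(K-1)/2$. □

Let $X\subset P\cap B(u,R)$ and $X'\subset P\cap B(v,R)$. Apply Lemma B.1 first with $(w,x)=(u,a')$ and then with $(w,x)=(v,y)$. All but at most $z(|X|+|X'|)$ pairs $(a,a')\in X\times X'$ with $d(a,a')\le\Lambda$ then satisfy

$$d(u,a)>b-s,\quad d(v,a')>b-s,\quad d(a,a')=d(a,y)+d(y,y')+d(y',a'), \tag{B.2}$$

where $y,y'$ are their ancestors at depth $h$ in $T_u,T_v$.

Suppose further that $u=v=w$ and $B(w,2h)$ is a tree. Then $d(a,a')\le2R\le\Lambda$ for all pairs, and every geodesic from $y$ to $y'$ stays in $B(w,2h)$. So (B.2) implies $d(a,a')=d_{T_w}(a,a')$. We call a pair *irregular* if this equality fails.

### B.2 Proof of Lemma 3.2

Let $Q=A\cup B$. We first find a vertex within distance $r$ of more than $z$ members of $Q$.

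Let $H$ be the union of one geodesic for each pair in $Q$, with cycle rank $t$. Adding the $2k-1$ geodesics from one member first, and then the others, shows that $|E(H)|\le2r(2k-1+t)$. As $L-s-2r\ge s$, (2.1) gives $ts\le(2k+2)L$. Hence $t\le2kK$.

Cut $H$ into segments at the members of $Q$ and at the vertices of degree at least three. All leaves are in $Q$, so there are at most $4k+3t\le10kK$ segments. For each pair in $Q$, some segment contains a vertex within $H$-distance $r$ of both members. Each of the two is then within distance $r$ of an end of that segment.

If every vertex were within distance $r$ of at most $z$ members, a segment could serve at most $2z^2$ pairs. This would give $k(2k-1)\le20kKz^2$, which is false. So the desired vertex $w$ exists.

For any $x\in Q$, apply Lemma B.1 with $(R,h)=(r,2s)$ to the members within distance $r$ of $w$. At least one satisfies its conclusion, so

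$$d(x,w)\le2r-(b-s)+2h=b+7s.$$

If $B(w,16s)$ has a cycle, then $w$ is a spurious position.

Otherwise, use $(R,h)=(b+7s,8s)$. There are at most $4zk$ ordered irregular pairs in $Q$, so at most $k/4$ members have more than $16z$ irregular partners. Choose a regular pair $a_0\in A$, $b_0\in B$, each with at most $16z$ irregular partners. Let $v$ be the midpoint of their path in $T_w$, and let $v_A,v_B$ be its neighbors toward $a_0,b_0$.

All but at most $32z$ members $a\in A$ satisfy $d_{T_w}(a,a_0)<2r=d_{T_w}(a,b_0)$. For these, the tree path from $a$ to $b_0$ passes through $v_A$ and then $v$, and it is a geodesic of $G$. Hence $d(a,v)=r$ and $d(a,v_A)=r-1$. The same argument applies to $B$, so $v$ is a center. □

### B.3 Proof of Lemma 3.3

We give the proof for two stars. If a probe is a participant, take $a=y=u$ at that end and omit its contributions.

For part 1, use $(R,h)=(b+7s,8s)$ and fix sides $X,X'$. All but at most $66zk<k^2/2$ pairs have $d(u,a),d(v,a')\le R$, and satisfy either $d(a,a')>\Lambda$ or (B.2). For these pairs,

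$$\min\{\Lambda,\ d(u,v)+2(b-s)-4h\}\le d(a,a')\le d(u,v)+2R.$$

The median obeys the same bounds. Subtracting $2r$ gives

$$\min\{\Lambda-2r,\ d(u,v)-\tau\}\le D\le d(u,v)+\tau.$$

Part 1 follows because $\ell_0<\Lambda-2r$.

For part 2, a majority of the pairs from any two sides have $d(u,a)=d(v,a')=r$. Hence $D\le d(u,v)$.

Now use $(R,h)=(r,2s)$. If $u\ne v$, choose sides $X,X'$ such that $u_X$ and $v_{X'}$ are not the neighbors of $u$ and $v$ along $\Pi$. If $u=v$, choose them so that $u_X\ne v_{X'}$. Lemma B.1 with $(w,x)=(u,u_X)$ shows that all but at most $33z$ members $a\in X$ have $d(u,a)=r$ and $d(u_X,y)=h-1$. The same holds at $v$. Pairs of such members have $d(a,a')\le2r+\ell_0\le\Lambda$. So all but at most $68zk<k^2/2$ pairs have these properties and satisfy (B.2).

For such a pair, concatenate a geodesic from $y$ to $u$ through $u_X$, the path $\Pi$, and a geodesic from $v$ to $y'$ through $v_{X'}$. This is a nonbacktracking walk. Add a geodesic from $y$ to $y'$. The three added paths have total length at most $d(u,v)+4h$. If the union contains a cycle for some pair, we are done.

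Otherwise, for every such pair, the walk is the unique path from $y$ to $y'$ in the union, and hence is a geodesic. Writing $|\Pi|$ for the length of $\Pi$, (B.2) gives $d(a,a')=2r+|\Pi|$. Therefore $D\ge|\Pi|\ge d(u,v)\ge D$. □

### B.4 Proof of Lemma 3.4

Stars with a common position have scores at most $\tau$. The first claim thus follows from the discarding rule.

Call $v$ *clean* if $B(v,100s)$ is a tree. We prove the second claim in three steps.

*A clean center is a landmark position.* Let $v$ be a clean center of a star $\lambda$. Since $D(\lambda,\lambda)\le0$, some selected probe $\lambda'$ has $D(\lambda,\lambda')\le0$. Its position $v'$ is within distance $\tau$ of $v$, so it is genuine. Apply Lemma 3.3(2) to a geodesic from $v$ to $v'$. A resulting cycle would lie in $B(v,80s)$. Hence $d(v,v')=D(\lambda,\lambda')\le0$, and $v'=v$.

The selected stars with score at most $\tau$ from $\lambda'$ have positions in $B(v,72s)$. These positions are genuine. They are also distinct, because $1\le D\le d$ for distinct selected probes with genuine positions. By Lemma 2.3(1), there are at most $c^{73s}$ of them. So $\lambda'$ is not discarded.

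*Two nearby nonbarren vertices give a center.* Let $\Pi$ be a path in the largest component. Suppose that distinct vertices $v,v'$ are not barren in $\Pi$, that they are at most $s/4$ steps apart on $\Pi$, and that $v$ is clean. Then $T_v$ has a branch as in Lemma 2.3(2) that leaves $\Pi$ at $v$, and another that follows $\Pi$ toward $v'$.

Take $5zk$ participants at depth $r$ from each branch. At most $10z^2k$ cross pairs are irregular. We may thus choose $k$ members of the first set with at most $4z$ irregular partners each, and then $k$ members of the second set that avoid all these partners. The two chosen sets form a star with center $v$.

*Counting.* An unclean vertex $v$ lies in a connected subgraph $H_v$ that contains a cycle and consists of two paths with at most $200s+1$ edges in total. Suppose unclean vertices $v,v'$ are at most $L/4$ steps apart on $\Pi$. By (2.1), the union of $H_v$, $H_{v'}$ and the subpath between them has cycle rank one. So $H_v$ and $H_{v'}$ share their cycle, and the subpath lies in $H_v\cup H_{v'}$. Its length is then at most $400s+2$. Cutting $\Pi$ into five pieces shows that it has at most $5(400s+3)$ unclean vertices.

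Under the hypothesis of the lemma, the clean nonbarren vertices more than $4\tau$ steps from both ends are more than $s/4$ steps apart, so they number $O(1)$. The total number of nonbarren vertices is at most $2000s+8\tau+O(1)<3000s$. □

## C Proof of Theorem 3.5

There are at most $n^{2k}+n$ probes, so the running time is polynomial. Write $\psi=\psi(\alpha)$. Below, $\eta$ denotes a positive constant that may change from line to line and tends to $0$ as $\delta\to0$.

### C.1 Counting Defects

Consider a connected union $H\subset G$ of at most six paths of length at most $2L$, two of which are marked thin paths $\Pi,\Pi'$, possibly equal. Put

$$\theta=|V(\Pi\cup\Pi')|,\qquad \xi=|V(H)|-\theta.$$

We call $(H,\Pi,\Pi')$ a *defect* if one of the following holds:

- **Type I:** $H$ contains a cycle and $\xi\le\theta+200s$.
- **Type II:** $\xi\le200s$ and $\theta\ge\ell_0-200s$.

**Lemma C.1.** W.h.p. there are at most $n^{\psi+\eta}$ defects.

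*Proof.* All but at most $6000s$ vertices of $\Pi\cup\Pi'$ are barren in $H$. There are $e^{O(\delta\log(1/\delta)L)}\le n^\eta$ choices for the exceptions. By Lemma 2.4 and the count of shapes in Appendix A, the expected number of triples with given $\theta,\xi$ and cycle rank $t$ is at most

$$n^{\eta}L^{O(1+t)}\,n^{1-t}c^{\theta+\xi+t}(c_*/c)^{\theta}=n^{1+\eta}L^{O(1)}\big(L^{O(1)}/n\big)^{t}c^{\xi}c_*^{\theta}.$$

For Type I, we have $t\ge1$ and $c^\xi c_*^\theta\le c^{200s}(cc_*)^\theta\le n^\eta$. For Type II, we have $nc^\xi c_*^\theta\le n^{1+\eta}c_*^\sigma$. Sum over $\theta,\xi,t$ and apply Markov's inequality. □

Call a thin path *good* if it is not a marked path of any defect.

**Lemma C.2.** Let $\Pi$ be good and $\Pi'$ thin, and let their ends be the positions of four landmarks, not necessarily distinct. Let $H$ be connected and consist of $\Pi\cup\Pi'$ and at most one further path of length at most $2\tau$. Then $H$ is a tree and the four positions are genuine. Moreover, the scores equal the distances in $H$ and are at most $\ell_0$.

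*Proof.* Here $\xi\le2\tau$. A cycle in $H$ would give a Type I defect. So would a spurious position, after adding two paths with at most $32s+1$ edges in total. Since there is no Type II defect, $\theta+\xi\le\ell_0$.

Apply Lemma 3.3(2) to the path in $H$ between any two of the positions. If their score differed from its length, we would obtain a connected subgraph with a cycle and at most $2\tau+(\theta+2\tau)+8s\le\theta+200s$ vertices outside $\Pi\cup\Pi'$. This would be a Type I defect. □

### C.2 Good Links Are Glued Correctly

For each link $\{\lambda,\lambda'\}$, fix a geodesic between its positions $u,v$. Its length is at most $D(\lambda,\lambda')+\tau\le L$. If a landmark $\mu$ had its position on this geodesic more than $4\tau$ steps from both ends, Lemma 3.3(1) would imply (3.1). So the geodesic is thin, by Lemma 3.4. Call the link good if its geodesic is good, and bad otherwise.

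By Lemma C.2 with $\Pi'=\Pi$, a good link has the correct length and genuine positions. A center lies on a geodesic between participants, so the geodesic of a good link lies in $G^\circ$.

Let $\{\lambda_1,\lambda_2\}$ be a good link with geodesic $\Pi$, and let $\{\lambda_3,\lambda_4\}$ be any link, with geodesic $\Pi'$. Denote their positions by $u_1,\dots,u_4$. If $\Pi$ and $\Pi'$ meet, apply Lemma C.2 to their union. It shows that Step 3 identifies exactly the points that represent the same vertex of $G$.

Suppose they are disjoint and Step 3 nevertheless makes an identification. The two paths meet in the tested tree, so

$$D(\lambda_1,\lambda_3)+D(\lambda_2,\lambda_4)\le D(\lambda_1,\lambda_2)+D(\lambda_3,\lambda_4).$$

All these scores are at most $\ell_0$, so Lemma 3.3(1) gives

$$d(u_1,u_3)+d(u_2,u_4)\le|\Pi|+|\Pi'|+4\tau. \tag{C.1}$$

Add geodesics from $u_1$ to $u_3$ and from $u_2$ to $u_4$ to $\Pi\cup\Pi'$. A cycle in the union would give a Type I defect. So the union is a tree, in which $\Pi$ and $\Pi'$ are joined by a path of some length $j\ge1$. The left side of (C.1) then equals $|\Pi|+|\Pi'|+2j$, whence $j\le2\tau$. By Lemma C.2, this tree is the tested tree. The two paths are disjoint in it, a contradiction.

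### C.3 Good Links Cover the Graph

Let $Z$ be the set of vertices on marked paths of defects. We claim that every edge $e$ of $G^\circ$ either has both ends in $Z$ or lies on the geodesic of a good link. The argument adapts the cut property by which the triangle test retains a minimum spanning tree (Toussaint, 1980; Lu and Liu, 2015).

Suppose first that $e$ lies on a path of length at most $\ell_0$ whose ends are landmark positions. Let $\Pi$ be a shortest such path. Choose landmarks $\lambda,\lambda'$ at its ends $u,v$, taking participants when possible. No interior vertex is a landmark position, so $\Pi$ is thin. If it is not good, the claim holds.

If $\Pi$ is good, it is the unique geodesic from $u$ to $v$, since another path of at most the same length would give a Type I defect. By Lemma C.2, $D(\lambda,\lambda')=|\Pi|$. Suppose a landmark with position $w$ satisfied (3.1). Then

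$$d(u,w)<|\Pi|,\qquad d(w,v)<|\Pi|,\qquad d(u,w)+d(w,v)\le|\Pi|+5\tau.$$

The union of $\Pi$ with geodesics from $u$ to $w$ and from $w$ to $v$ must be a tree, since otherwise it is a Type I defect. One of these two geodesics then contains $e$, contradicting the choice of $\Pi$. So $\{\lambda,\lambda'\}$ is a good link.

Suppose instead that no such path exists. Grow a path from $e$ inside $G^\circ$, extending only at ends that are not landmark positions. Such an end is hidden, so it has degree at least two in $G^\circ$. Eventually the path has length $\ell_0$, or the next edge closes a cycle. The path is thin, so we obtain a defect of Type II or Type I. This proves the claim.

### C.4 The Edit Distance

The geodesics of bad links lie in $Z$. By Sections C.2 and C.3, for each vertex of $G^\circ-Z$, the points that represent it form exactly one class of $\widehat G$. These classes induce a copy of $G^\circ-Z$, with the correct participant labels.

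Every other edge of $\widehat G$ comes from a bad link, or represents an edge of $G^\circ$ meeting $Z$. In the latter case, all copies of that edge on good links have been merged. Hence

$$\Delta(\widehat G,G^\circ)\le2|Z|\log n+\ell_0\cdot\#\{\text{bad links}\}.$$

By Lemmas C.1 and 3.4, $|Z|\le(2L+2)n^{\psi+\eta}$, and there are at most $2(c^{73s}+1)^2n^{\psi+\eta}$ bad links. Taking $\delta$ small enough proves the theorem. □

## D Proof of Theorem 4.1

It suffices to treat deterministic estimators, as our bounds are uniform in $F$. We may assume $\varepsilon<\psi(\alpha)$. Put

$$\ell=\lceil\sigma\rceil+2s,\qquad M=nc_*^{\ell},\qquad m=\lfloor n^{-\delta}M\rfloor,$$

and take $\delta$ so small that $\delta m\ge n^{\psi(\alpha)-\varepsilon}$ for large $n$.

A *handle* is an induced tree $T\subset G$ with at most $\log^2n$ vertices and no participants, joined to the rest of $G$ by exactly two edges $xy$ and $x'y'$, where $x,x'\in T$ and $d_T(x,x')=\ell$. The path from $x$ to $x'$ in $T$ is its *spine*, and $y,y'$ are its *attachments*.

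### D.1 There Are Many Handles

Write $G=G_1\cup G_2$ with independent $G_i\sim G(n,p_i)$, where $p_1$ is as in Lemma 2.3 and $(1-p_1)(1-p_2)=1-p$. Then $p_2\sim1/(n\log^3n)$.

Let $Y$ be the set of fertile vertices of $G_1$. Lemma 2.4, applied to a single vertex, gives $\mathbb E|Y|\ge(1-c_*/c-o(1))n$. W.h.p. $Y$ lies in the largest component of $G$, so $|Y|\le(1-c_*/c+o(1))n$. Together these imply $|Y|=\Theta(n)$ w.h.p. By Lemma 2.3(3), $Y$ lies in one component of $G_1$, and each vertex of $Y$ is within $G_1$-distance $r$ of a participant.

By the second moment method, a Poisson($c_*$) process reaches generation $\ell$ with probability $\Omega(c_*^\ell)$. Its total size exceeds $\log^2n$ with probability $e^{-\Omega(\log^2n)}$. For a rooted tree with at most $\log^2n$ vertices, the probability that it is the $G_1$-component of a given vertex is $1+o(1)$ times its Poisson($c$) probability.

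Hence the expected number of tree components of $G_1$ with at most $\log^2n$ vertices, no participants and two vertices at distance $\ell$ is at least $n^{-o(1)}M$. For two disjoint trees of this size, the probability that both are components is $1+o(1)$ times the product of their probabilities. Chebyshev's inequality therefore gives at least $n^{-o(1)}M$ such components w.h.p.

In each, fix vertices $x,x'$ at distance $\ell$. With probability $\Theta(\log^{-6}n)$, the only edges of $G_2$ that touch the component are one from $x$ to $Y$ and one from $x'$ to $Y$. Pairwise probabilities again factor up to $1+o(1)$. So w.h.p. $G$ has at least $n^{-o(1)}M$ disjoint handles that are components of $G_1$ and have attachments in $Y$. Each spine lies on a cycle through its two attaching edges, and hence in $G^\circ$.

### D.2 Most Handles Are Unused

A *shortcut* of a path $Q$ is a path between two vertices of $Q$ that is otherwise disjoint from $Q$ and is shorter than the part of $Q$ between them. Distinct shortcuts give distinct shorter paths between the ends of $Q$. Thus every measured path has fewer than $J$ shortcuts. Call a path between participants with this property a *route*.

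Routes have length $O(\log n)$ w.h.p. Indeed, the ends of the shortcuts cut a route into at most $2J$ pieces. An excursion from the route that is not a shortcut saves no distance. So the distance in $G$ from the middle of a piece to its ends is at least half its length, rounded down. The diameter bound now applies.

Also, w.h.p. any two nonconsecutive nonbarren vertices of a path $Q$ of length $O(\log n)$ are joined by a path of length at most $L+s$ that avoids the rest of $Q$. To see this, condition on $Q\subset G$ and apply Lemma 2.3(3) with the other vertices of $Q$ removed. The failure probability is $O(n^{-A})$ for every $A$, while the expected number of paths $Q$ is polynomial.

Let $Q$ be a route that enters a handle. It traverses the whole spine, and all spine vertices are barren in $Q$. Every nonbarren vertex more than $L+s$ steps before the last nonbarren vertex starts a shortcut, so there are fewer than $J$ of these. Let $W$ be the shortest subpath containing the other nonbarren vertices, possibly empty. Its length is at most $L+s$ and its ends are not barren. The spine therefore lies inside $W$ or is disjoint from it.

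*The spine lies inside $W$.* Apart from fewer than $J$ exceptions, all vertices of $Q$ on the spine or outside $W$ are barren. There are $L^{O(1)}$ choices for this pattern. By Lemma 2.4, the expected number of such paths between participants is at most

$$n^{1+o(1)}\rho^2c^{L+s-\ell}c_*^{\ell}=n^{o(1)}c^{\sigma+s-\ell}M\le n^{-\delta+o(1)}M.$$

*The spine is disjoint from $W$.* Let $Q'$ be a subpath that starts at an end of $Q$, finishes with the whole spine, and avoids $W$. Consider a vertex of $Q'$ outside the spine that is barren in $Q$ but not in $Q'$. It has a path of length at most $s/4$ to $Q\setminus Q'$ that is otherwise disjoint from $Q$. This is a shortcut, so there are fewer than $J$ such vertices. All spine vertices except possibly the last are barren in $Q'$. Thus $Q'$ starts at a participant, has length at least $\ell$, and has at most $2J$ nonbarren vertices. The expected number of such paths is at most $n^{o(1)}\rho M\le n^{-\delta+o(1)}M$.

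Each counted path contains $O(\log n)$ spines. By Markov's inequality, w.h.p. at least $m$ of the handles from Section D.1 meet no route. Delete the $2m$ attaching edges of $m$ such handles to obtain $G_0$. Then w.h.p. the following hold.

(a) $G_0$ and $G$ give the same data.

(b) The $m$ spines and their attaching edges lie in $G^\circ$, and every attachment is within $G_0$-distance $r$ of a participant.

(c) In $G$, degrees are at most $\log n$, and balls of radius $r$ have at most $n^{1-\alpha+2\delta}$ vertices.

(d) There are at most $mn^{2\delta}$ triples $(T,x,x')$ in which $T$ is a tree component of $G_0$ with at most $\log^2n$ vertices and $d_T(x,x')=\ell$.

For (b), note that $G_1\subset G_0$. For (d), the attachments remain connected, so the only new small components are the $m$ handles. These give at most $m\log^4n$ triples. Any other triple gives a path of length $\ell$ in $G$ whose vertices are all barren. By Lemma 2.4, there are at most $n^{o(1)}M$ of these w.h.p.

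### D.3 The Encoding

Fix $P$. Let $\mathcal S$ be the set of graphs $G$ that have $m$ disjoint handles satisfying (a)–(d), with no attachment inside these handles, and for which $\Delta(F,G^\circ)\le\delta m$. For each $G\in\mathcal S$, fix such a family of handles and the resulting $G_0$. By (a), $G_0$ determines $F$. Given $G_0$, we can specify $G$ in four steps.

1. Specify the set of $m$ triples $(T,x,x')$. By (d), there are at most $(en^{2\delta})^m$ choices. List the triples in a fixed order.

2. Specify at most $\delta m$ edits that turn $F$ into a graph $F'$ isomorphic to $G^\circ$, with labels preserved. Since $F$ has $O(n)$ nonisolated vertices, there are at most $n^{(2\delta+o(1))m}$ choices. Fix one isomorphism, which is not part of the description.

3. For each triple, specify the image in $F'$ of the directed edge $(x,y)$. There are at most $(n\log n)^m$ choices. Spine vertices have degree two in $G^\circ$, so this also determines the image of $(x',y')$.

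4. Delete these $2m$ edges from $F'$. The resulting graph is isomorphic to a subgraph of $G_0$. It contains the images of the paths in (b), since those paths have both ends in $G^\circ$. For each attachment, take the first participant $a$ within distance $r$ of its image in this graph. The true attachment lies in the $G_0$-ball of radius $r$ about $a$. By (c), specifying all attachments takes at most $n^{2(1-\alpha+2\delta)m}$ choices.

These data determine the $2m$ deleted edges. So each $G_0$ arises from at most $n^{(3-2\alpha+8\delta+o(1))m}$ graphs in $\mathcal S$. Since $\mathbb P(G)=\mathbb P(G_0)\,(p/(1-p))^{2m}$, summing over $G_0$ gives

$$\mathbb P(G\in\mathcal S\mid P)\le n^{(1-2\alpha+8\delta+o(1))m}=o(1).$$

Together with Section D.2, this shows that w.h.p. $\Delta(F,G^\circ)>\delta m\ge n^{\psi(\alpha)-\varepsilon}$. □
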